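\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\loss}{{\rm loss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{{\rm i}}

\begin{document}
\title{Optimal Matrix--Vector Complexity of the Fair PCA Trade-off\\ and of the Numerical Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reconstruction losses that one projection inflicts on $k$ groups fill a joint numerical range. Shen et al.\ (2025) use this set to solve two-group Fair PCA (FPCA), and they generate it by solving one eigenvalue problem per direction. We show that in the worst case this work cannot be shared between directions. For fixed $k\ge2$, fixed target dimension, and $n$ at least a polynomial in $1/\eps$, computing the trade-off between $k$ groups in $\RR^n$ to accuracy $\eps$ takes $\Theta(\eps^{-k/2}\log n)$ matrix--vector products. The lower bound holds for all adaptive randomized algorithms. The same method shows that the numerical range and the numerical radius of a matrix have complexity $\Theta(\eps^{-1}\log n)$, whereas the spectral norm needs only $O(\eps^{-1/2}\log n)$ products. In contrast, a single two-group FPCA solution takes $\Theta(\eps^{-1/2}\log n)$ products, the same order as the standard PCA.
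\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Trade-offs between groups.}
A projection that represents one group of a dataset well may represent another poorly. The Fair PCA (FPCA) model of \citet{Samadi:2018} resolves the conflict by minimizing the largest reconstruction loss. Other criteria lead to other compromises \citep{Tantipongpipat:2019,Kamani:2022}, and to choose among them one would like to see the entire trade-off.

\citet{Shen:2025} identify the attainable losses with a joint numerical range. For two groups, its convexity reduces FPCA to the maximization of a concave eigenvalue function $\phi$. Their solver evaluates $\phi$ at $O(\log^2(1/\eps))$ points, and in their experiments it is almost as fast as the standard PCA. To display the whole range, they follow \citet{Johnson:1978} and solve a separate eigenvalue problem in each of many directions. This raises two questions. Is a fair solution provably as cheap as one PCA? Can the whole trade-off be made equally cheap, by reusing work between these closely related eigenvalue problems?

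\paragraph{Eigenvalue optimization and matrix--vector complexity.}
Such reuse is the purpose of subspace methods for parameter-dependent eigenvalue problems \citep{Sirkovic:2016,Kangal:2018,Kressner:2018}. A standard problem of this kind is the numerical radius, for which there are also level-set and cutting-plane methods \citep{Mengi:2005,Mitchell:2023}. For large matrices, the natural measure of cost is the number of matrix--vector products.

One symmetric eigenvalue problem is well understood in this measure. Krylov methods reach accuracy $\eps$ with $O(\eps^{-1/2}\log n)$ products \citep{Kuczynski:1992,Musco:2015}, and \citet{Simchowitz:2018} prove a matching lower bound for PCA with a spiked Gaussian matrix. \citet{Braverman:2020} obtain lower bounds from the conditional law of a Wishart matrix. Later work treats low-rank approximation \citep{Bakshi:2023}, linear systems \citep{Derezinski:2026}, and spectral densities of normal matrices \citep{Musco:2026}. For the numerical range, \citet{Chen:2024} give upper and lower bounds on the error of the estimate from one Krylov subspace. We know of no lower bound against general algorithms, for either the numerical range or the numerical radius, that exceeds the cost of a single eigenvalue problem.

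\paragraph{Contributions.}
We answer both questions, with bounds that match up to constant factors.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item For every fixed $k\ge2$, the trade-off between $k$ groups costs $\Theta(\eps^{-k/2}\log n)$ products (Theorem~\ref{thm:main}). Independent Krylov runs in $O(\eps^{-(k-1)/2})$ well-chosen directions are therefore optimal.
\item The numerical range and the numerical radius both cost $\Theta(\eps^{-1}\log n)$ products (Theorem~\ref{thm:radius}).
\item One two-group FPCA solution costs $\Theta(\eps^{-1/2}\log n)$ products (Theorem~\ref{thm:fpca}). Hence fairness carries no logarithmic overhead, and the fair point is cheaper than the whole curve by a factor of order $\eps^{-1/2}$.
\end{itemize}
The lower bounds in the first two items are the main results. They come from a planted model in which $\Theta(\eps^{-(k-1)/2})$ searches must all pass through the same ill-conditioned matrix.

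\paragraph{Organization.}
Section~\ref{sec:model} defines the problem and the query model. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:alg} gives the matching algorithms. Section~\ref{sec:end} closes with remarks on scope.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the spectral norm, $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, and $\OO^{n\times r}$ for the real matrices with orthonormal columns. The integers $k$ and $r$ are fixed, and constants may depend on them. The phrase \emph{$\eps$ is small and $n$ is large} means that $\eps\le\eps_0$ and $n\ge\eps^{-\xi}$ for suitable constants $\eps_0,\xi>0$.

\section{Fair PCA and cost issue}\label{sec:model}

\paragraph{The trade-off function.}
Let $\Sigma_1,\dots,\Sigma_k\in\RR^{n\times n}$ be the covariance matrices of the groups, scaled so that $0\preceq\Sigma_i\preceq I$. For $U\in\OO^{n\times r}$, the loss of group $i$ is
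\[
\loss_i(U)=s_i-\Tr(U^T\Sigma_iU),\qquad s_i=\sum_{j\le r}\lambda_j(\Sigma_i).
\]
FPCA minimizes $\max_i\loss_i(U)$. Let $y(U)=(\Tr(U^T\Sigma_iU))_{i\le k}$. These vectors form the joint numerical range of the $\Sigma_i$. For a probability vector $t\in\RR^k$, put $\Sigma(t)=\sum_it_i\Sigma_i$ and
\begin{equation}\label{eq:phi}
f(t)=\max_U\,t\cdot y(U)=\sum_{j\le r}\lambda_j(\Sigma(t)),\qquad
\phi(t)=\min_U\sum_it_i\,\loss_i(U)=t\cdot s-f(t).
\end{equation}
The \emph{trade-off function} $\phi$ describes the Pareto boundary of the convex hull of the attainable losses. For $k=2$, \citet[Theorems 3.1 and 4.1]{Shen:2025} show that an optimal $U$ has equal losses and that their common value is $\max_t\phi(t)$.

\begin{definition}
A \emph{query} takes a vector $x\in\RR^n$ and returns $\Sigma_1x,\dots,\Sigma_kx$. An algorithm may be adaptive and randomized, and all other computation is exact and free. It must succeed with probability at least $2/3$ on every input.
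\end{definition}

The following bound is standard \citep{Kuczynski:1992,Musco:2015}. We include a proof to fix the failure probability.

\begin{lemma}\label{lem:krylov}
Given $t$ and $1/n\le\eta\le1$, one can find $U$ and $y(U)$ with $t\cdot y(U)\ge f(t)-\eta$ in $O(\eta^{-1/2}\log n)$ queries, with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
Work in an eigenbasis of $\Sigma(t)$, with eigenvalues $\lambda_i$. Let $\Omega\in\RR^{n\times r}$ be Gaussian, with top $r\times r$ block $\Omega_1$. With probability $1-O(1/n)$ we have $\norm{\Omega\Omega_1^{-1}}\le n^2$. Let $\eta'=\eta/r$ and take $i\le r$ with $\lambda_i>\eta'$. A Chebyshev polynomial $P$ of degree $O(\eta^{-1/2}\log n)$ satisfies $|P|\le1$ on $[0,\lambda_i-\eta'/2]$ and $P\ge n^3$ on $[\lambda_i,1]$. Every vector in the span of the first $i$ columns of $P(\Sigma(t))\Omega\Omega_1^{-1}$ then has at most a fraction $n^{-2}$ of its squared norm on eigenvalues below $\lambda_i-\eta'/2$. By the Courant--Fischer theorem, the $i$-th Ritz value of the block Krylov space is at least $\lambda_i-\eta'$. Take for $U$ the leading $r$ Ritz vectors.
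\end{proof}

\paragraph{Cost issue.}
One query returns $\Sigma(t)x$ for every $t$ at once, so the costs of different directions need not add up. Sometimes they do not. Suppose that $k=2$, $r=1$, and that $\Sigma_1$ and $\Sigma_2$ commute. Two Krylov sequences from a Gaussian vector $g$ give all the moments $g^T\Sigma_1^a\Sigma_2^bg=(\Sigma_1^ag)^T(\Sigma_2^bg)$. These determine the Ritz values in Lemma~\ref{lem:krylov} for every $t$, so the entire function $\phi$ costs only $O(\eps^{-1/2}\log n)$ queries. A lower bound has to exclude every such way of sharing work, and it cannot come from commuting matrices.

\section{The complexity of the trade-off}\label{sec:lower}

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $r\ge1$, and let $\eps$ be small and $n$ large. The number of queries needed to output a function $\widehat\phi$ with $\sup_t|\widehat\phi(t)-\phi(t)|\le\eps$ is $\Theta(\eps^{-k/2}\log n)$.
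\end{theorem}

For the lower bound we define a planted model, show that its spike is hard to detect, and then encode the model in $k$ covariance matrices. The upper bound is proved in Section~\ref{sec:sandwich}.

\subsection{A planted model on a tree}

Let $\gamma>0$ be a constant and let $\Lambda\ge4$ be an integer constant. They will be chosen in this order. Let $N$ and $d\ge N^{\xi_1}$ be integers, where $\xi_1$ is a large constant. \emph{With high probability} (w.h.p.) means with probability $1-o(1)$ as $N\to\infty$, uniformly in $d$.

Put $L=k-1$ and $\delta=1/(\Lambda N)$. Consider the $N$-ary tree whose nodes at level $l=0,\dots,L$ are the words in $\{1,\dots,N\}^l$, and denote its root by $\varnothing$. A node at level $l$ carries a space of dimension $n_l$, where
\[
n_0=d/\delta,\qquad n_1=\dots=n_{L-1}=\Lambda d,\qquad n_L=d.
\]
For $k=2$ the tree consists of the root and $N$ leaves.

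\begin{definition}\label{def:model}
Under the \emph{null law} $\PP_0$, draw independently a matrix $G\in\RR^{(n_0+d)\times n_0}$ with $\mathcal N(0,1)$ entries and, for each node $v$ at level $l\ge1$, a matrix $K_v\in\RR^{n_l\times n_{l-1}}$ with $\mathcal N(0,1/n_l)$ entries. If $\varnothing,v_1,\dots,v_l=v$ is the path to $v$, set
\[
W=\frac{9}{n_0}G^TG,\qquad C=\delta^2W^{-1},\qquad \Phi_v=K_{v_l}\cdots K_{v_1},\qquad C_v=\Phi_vC\Phi_v^T,
\]
with $\Phi_\varnothing=I$. For a leaf $v$ with parent $p$, the \emph{planted law} $\PP_v$ also draws $u\sim\mathcal N(0,C_p)$ and $w\sim\mathcal N(0,I_d)$ independently, and replaces $K_v$ by $K_v+(\gamma/d)\,wu^T$.
\end{definition}

A fraction of order $\delta$ of the eigenvalues of $W$ are of order $\delta^2$, and $u$ is correlated with their eigenvectors. Informally, one step of a power method for the spike needs a vector filtered onto these eigenvectors. This takes about $1/\delta$ products with $W$, and each leaf needs its own filtered vectors.

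We use the following facts, where $\Gamma$ is an $m\times m'$ standard Gaussian matrix.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(G1)] If $m\ge m'$, all singular values of $\Gamma$ lie within $\sqrt{m'}+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$. For any $m,m'$ and fixed $B$, we have $\norm{\Gamma B}\le2\sqrt m\norm B+\norm B_F$ with probability at least $1-e^{-m/2}$. These are the Chevet--Gordon bounds combined with Gaussian concentration \citep{Davidson:2001}.
\item[(G2)] If $m=m'$ and $j\le m/2$, the $j$-th smallest singular value of $\Gamma$ is $O(j/\sqrt m)$ with probability $1-O(e^{-cj})$, with absolute constants \citep{Szarek:1991}.
\item[(G3)] Let $m\ge m'$, let $S=\Gamma^T\Gamma$, and let $x$ be a fixed unit vector. Then $1/(x^TS^{-1}x)\sim\chi^2_{m-m'+1}$. The Schur complement of $x^TSx$ in $S$ is a Wishart matrix of size $m'-1$ with $m-1$ degrees of freedom, independent of $Sx$ \citep[Section 3.2]{Muirhead:1982}.
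\end{enumerate}

\begin{lemma}\label{lem:model}
Under $\PP_0$, w.h.p.\ $\delta^2I\preceq W\preceq81I$, and every node $v$ at level $l$ satisfies
\begin{equation}\label{eq:null}
\norm{C_v}\le9^l,\qquad\Tr\,C_v\le2^ld,\qquad \norm{K_v}\le3\sqrt{n_{l-1}/n_l}\quad(l\ge1).
\end{equation}
In particular,
\begin{equation}\label{eq:dom}
\delta\,|\Phi_vx|\le3^L(x^*Wx)^{1/2}\qquad\text{for all }x\in\CC^{n_0}.
\end{equation}
There is an absolute constant $c_0>0$ with the following property. Given $R>0$, let $\gamma=4(R+2)/\sqrt{c_0}$. Then under $\PP_{v}$, w.h.p.\ these bounds hold for $W$ and for all nodes other than $v$, we have $\norm{K_v}=O(\sqrt N)$, and some real unit vector $x$ satisfies
\begin{equation}\label{eq:spike}
x^TWx\le\delta^2/c_0,\qquad|\Phi_vx|\ge R .
\end{equation}
\end{lemma}
\begin{proof}
The bounds on $W$ follow from (G1) with $s=d/(20\sqrt{n_0})$. Hence $C\preceq I$. We have $C=(\delta d/9)(G^TG)^{-1}$, so (G3) gives, for a fixed unit vector $x$,
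\begin{equation}\label{eq:chi}
\PP_0(x^TCx>\delta)=\PP(\chi^2_{d+1}<d/9)\le e^{-cd}.
\end{equation}
Thus $\Tr\,C\le\delta n_0=d$ w.h.p. Now let $v$ have parent $p$. The bounds on $\norm{C_v}=\norm{K_vC_p^{1/2}}^2$ and on $\norm{K_v}$ follow by induction from (G1). The ratio $\Tr\,C_v/\Tr\,C_p$ is a weighted average of variables $\chi^2_{n_l}/n_l$, which are all at most $2$ w.h.p. Inequality~\eqref{eq:dom} restates $\norm{\Phi_vC^{1/2}}\le3^L$.

The matrix $G^TG$ is a square Wishart matrix plus a term of rank $d$. By (G2) with $j=2d$ and interlacing, w.h.p.\ $W$ has $d$ eigenvalues at most $\delta^2/c_0$. Let $\Pi$ project onto the corresponding eigenvectors. Write $u=\Phi_pu_0$ with $u_0\sim\mathcal N(0,C)$, and take $x=\Pi u_0/|\Pi u_0|$. Then w.h.p.\ $u_0^Tx\ge\sqrt{c_0d/2}$ and $|u_0|^2\le2d$. Each unspiked Gaussian factor on the path is independent of the images of $u_0$ and $x$ that it receives, so it preserves their norms and their angle up to $o(1)$ relative error in the norms and $o(1)$ in the angle. Therefore $u^T\Phi_px\ge\sqrt{c_0d}/2$. Since $|w|\ge\sqrt d/2$, we obtain $|\Phi_vx|\ge\gamma\sqrt{c_0}/4-2=R$. Finally, the spike has norm $(\gamma/d)|w||u|=O(1)$.
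\end{proof}

\subsection{The spike is hidden}

For a non-leaf node $p$, let $K^p$ be the vertical stack of the matrices $K_v$ of its $N$ children. In one \emph{round}, an algorithm may multiply one vector by $W$. For every non-leaf $p$, it may also multiply one vector by $K^p$ and then one vector by $(K^p)^T$. The products are made in a fixed order, and the vectors are chosen adaptively. Thus one round works at all the nodes.

\begin{theorem}\label{thm:hidden}
Given $k$ and $\gamma$, there are constants $\Lambda,\xi_1,c_1>0$ such that the following holds for large $N$. If an algorithm makes $q\le c_1N^k\log d$ rounds, then the laws of its transcript under $\PP_0$ and under the uniform mixture of the $\PP_v$ are within total variation distance $1/10$.
\end{theorem}

\paragraph{Queries and innovations.}
Fix the random seed. By doubling $q$, we may assume that in each round $W$ and $K^\varnothing$ are applied to the same vector. By Gram--Schmidt, we may assume that at each non-leaf $p$ the vectors $x_t$ sent to $K^p$ are orthonormal, and so are the vectors $y_t$ sent to $(K^p)^T$. Define the innovations
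\[
f_t=\Big(I-\sum_{s<t}y_sy_s^T\Big)K^px_t,\qquad
h_t=\Big(I-\sum_{s\le t}x_sx_s^T\Big)(K^p)^Ty_t .
\]
Let $X_p,H_p,Y^p,F^p$ have the columns $x_t,h_t,y_t,f_t$. For a child $v$ of $p$, let $Y_v$ and $F_v$ be the row blocks of $Y^p$ and $F^p$ that belong to $v$. Then
\begin{equation}\label{eq:bessel}
\sum_{v\text{ child of }p}Y_v^TY_v=I_q,
\end{equation}
and a telescoping sum gives
\begin{equation}\label{eq:split}
K^p=F^pX_p^T+Y^pH_p^T+\big(I-Y^p(Y^p)^T\big)K^p\big(I-X_pX_p^T\big).
\end{equation}

We work under $\PP_0$ and use standard Gaussian conditioning, as in \citet{Bolthausen:2014} and \citet{Simchowitz:2018}. Let the children of $p$ be at level $l$. Given the past and all matrices other than $K^p$, the vectors $f_t$ and $h_t$ are centered Gaussian, and their covariances are the displayed projectors divided by $n_l$. Given the whole transcript and the other matrices, $K^p$ in the last term of~\eqref{eq:split} may be replaced by an independent copy. Both statements hold because each query reveals a previously chosen orthogonal projection of an isotropic Gaussian matrix.

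Write $A\approx B$ if $\norm{A-B}_F\le(qN)^{O(1)}d^{-0.45}$. The exponents $O(1)$ depend only on $k$, and we take $\xi_1$ so large that every such factor $(qN)^{O(1)}$ is at most $d^{0.01}$. Put
\[
T_p=X_p^TC_pH_p,\qquad \tau_p=\Tr\,C_p/n_l .
\]

\begin{lemma}\label{lem:innov}
Under $\PP_0$, w.h.p.\ the following hold for every node $v$ at level $l\ge1$ with parent $p$.
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item[(a)] $F_v^TF_v\approx I$ and $H_p^TC_pH_p\approx\tau_pI$. Up to $\approx$, the matrix $Y_v^TF_v$ is lower triangular and $T_p$ is strictly lower triangular.
\item[(b)] If $v$ is not a leaf, then $H_v^TH_v\approx(n_l/n_{l+1})I$ and $F_v^TH_v\approx0$. Up to $\approx$, the matrices $X_v^TF_v$ and $Y_v^TH_v$ are lower triangular. The matrix $X_v^TH_v$ is strictly lower triangular.
\item[(c)] If $v$ is not a leaf, then
\begin{equation}\label{eq:rec}
T_v\approx\tau_p\,X_v^TH_v+(X_v^TF_v)\,T_p\,(Y_v^TH_v).
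\end{equation}
\item[(d)] $\norm{T_\varnothing}_F^2\le2\delta q$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a), (b). The matrix $C_p$ is independent of $K^p$, so we may condition on it and assume~\eqref{eq:null} for it. Given the past, $h_t^TC_ph_t$ has mean $\tau_p-O(q/d)$ and variance at most $2\,\Tr(C_p^2)/n_l^2=O(1/d)$. The diagonal entries of $F_v^TF_v$ and $H_v^TH_v$ are treated in the same way. Every other entry that is claimed to be small is the inner product of an innovation with a vector determined earlier, whose mean squared norm is $O(1)$. Innovations have conditional covariance at most $I/d$, so such an entry has second moment $O(1/d)$. Markov's inequality and a union bound over the $(qN)^{O(1)}$ entries prove the claims. The statement about $X_v^TH_v$ holds by the definition of $h_t$.

(c). We have $T_v=(K_v^TX_v)^TC_p(K_v^TH_v)$. By~\eqref{eq:split}, $K_v=F_vX_p^T+Y_vH_p^T+E_v$, where $E_v$ is the row block of the unrevealed term. By (a) and (b), the terms without $E_v$ give
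\[
(X_pF_v^TX_v+H_pY_v^TX_v)^TC_p(X_pF_v^TH_v+H_pY_v^TH_v)
\approx X_v^TF_v\,T_p\,Y_v^TH_v+\tau_pX_v^TY_vY_v^TH_v .
\]
Condition on the transcript and on all matrices other than $K^p$. The terms linear in $E_v$ are centered. The quadratic term $X_v^TE_vC_pE_v^TH_v$ has mean
\[
\frac{\Tr\big(C_p(I-X_pX_p^T)\big)}{n_l}\,X_v^T(I-Y_vY_v^T)H_v\approx\tau_pX_v^T(I-Y_vY_v^T)H_v .
\]
All entries of these terms have variance $O(1/d)$, because $\Tr(C_p^2)=O(d)$ and the matrices $C_p$, $C_p^{1/2}H_p$, $F_v$, $H_v$ have bounded norm. Chebyshev's inequality and the sum of the two displays give~\eqref{eq:rec}.

(d). We use the argument of \citet{Braverman:2020}. Condition on all the $K_v$, so that the root queries $x_t$ depend only on the earlier products with $G^TG$. After the first product, a query on $x_1^\perp$ is equivalent to a query to the Schur complement in (G3). The inverse of this Schur complement is the compression of $(G^TG)^{-1}$ to $x_1^\perp$. Passing to it preserves the difference $d$ between the degrees of freedom and the size. By induction, \eqref{eq:chi} holds for each adaptive query $x_t$. Hence w.h.p.\ $\norm{C^{1/2}X_\varnothing}_F^2\le\delta q$. Moreover, $\norm{C^{1/2}H_\varnothing}^2\le2$ by (a), since $\tau_\varnothing\le1$.
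\end{proof}

\paragraph{The feedback matrix.}
For a leaf $v$ with parent $p$, define the $q\times q$ matrix
\[
J_v=\gamma^2\,T_p\,Y_v^TF_v .
\]
As we shall see, $(I-J_v)^{-1}$ measures how much the algorithm would amplify a spike at $v$. The next lemma shows that the leaves must share the budget in part (d).

\begin{lemma}\label{lem:feedback}
If $\Lambda$ is large and $c_1$ is small, then w.h.p.\ under $\PP_0$ at least $99\%$ of the leaves satisfy
\begin{equation}\label{eq:good}
\norm{(I-J_v)^{-1}}\le2d^{0.01},\qquad\det(I-J_v)=1+o(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $v_1,\dots,v_L=v$ be the path to $v$. Repeated use of~\eqref{eq:rec} gives $J_v\approx A_v+B_v$, where
\[
B_v=\gamma^2\,(X_{v_{L-1}}^TF_{v_{L-1}})\cdots(X_{v_1}^TF_{v_1})\;T_\varnothing\;
(Y_{v_1}^TH_{v_1})\cdots(Y_{v_{L-1}}^TH_{v_{L-1}})\,(Y_v^TF_v)
\]
and $A_v$ is the sum of the other $L-1$ products. Each of these contains a scalar $\tau\le2^L/\Lambda$ and one matrix $H_{v_{L-1}}$, of norm at most $2\sqrt\Lambda$. Its remaining matrix factors have norm at most $2$. Thus $\norm{A_v}$ is at most $\gamma^2\Lambda^{-1/2}$ times a constant that depends only on $k$. Choose $\Lambda$ so that $\norm{A_v}\le1/4$.

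By~\eqref{eq:bessel}, the sum of $\norm{MY_v^T}_F^2$ over the children $v$ of a node equals $\norm M_F^2$ for every matrix $M$. Bound the factors to the left of $T_\varnothing$ by their norms, and then sum over $v_L,v_{L-1},\dots,v_1$ in turn. We obtain
\[
\sum_{v\text{ leaf}}\norm{B_v}_F^2=O\big(\norm{T_\varnothing}_F^2\big)=O(q/N).
\]
There are $N^{k-1}$ leaves, so $99\%$ of them have $\norm{B_v}_F^2=O(q/N^k)=O(c_1\log d)$. Fix such a leaf.

Let $A$ and $B$ be the strictly lower triangular parts of $A_v$ and $B_v$. By Lemma~\ref{lem:innov}, $A\approx A_v$ and $B\approx B_v$. In particular $\norm A\le1/2$. We now use Carleman's inequality: a strictly triangular $q\times q$ matrix $M$ satisfies
\[
\norm{(I-M)^{-1}}^2\le\exp(1+\norm M_F^2).
\]
Indeed, the singular values $\sigma_1\ge\dots\ge\sigma_q$ of $I-M$ have product $1$ and $\sum\sigma_i^2=q+\norm M_F^2$, so $\sigma_q^{-2}=\prod_{i<q}\sigma_i^2\le\exp\sum_{i<q}(\sigma_i^2-1)$. With $M=(I-A)^{-1}B$, this gives
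\[
\norm{(I-A-B)^{-1}}\le2\exp\big(\tfrac12+2\norm B_F^2\big)\le d^{0.01}
\]
for small $c_1$. Since $\det(I-A-B)=1$ and $J_v\approx A+B$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Fix a leaf $v$ with parent $p$, and abbreviate $X=X_p$, $H=H_p$, $Y=Y_v$, $F=F_v$. Let $\ell_v$ be the likelihood ratio of $\PP_v$ to $\PP_0$ for the transcript together with all matrices other than $K^p$. The total variation distance in the theorem is at most the average of $\EE_0(1-\ell_v)_+$ over the leaves. So it suffices to show that $\ell_v\ge1-o(1)$ whenever \eqref{eq:null}, Lemma~\ref{lem:innov}(a) and~\eqref{eq:good} hold.

Given $(u,w)$, the spike shifts the mean of $K^p$. Put $a=X^Tu$ and $b=Y^Tw$. The revealed part of $wu^T$ has squared Frobenius norm $|w|^2|a|^2+|u|^2|b|^2-|a|^2|b|^2$. We apply the likelihood formula for a Gaussian shift to~\eqref{eq:split} and drop the last of these three terms, which gives
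\[
\ell_v\ge\EE_{u,w}\exp\Big(\gamma\,w^TFa+\gamma\,u^THb-\frac{\gamma^2}{2d}\big(|w|^2|a|^2+|u|^2|b|^2\big)\Big).
\]
Here $X,H,Y,F$ are fixed, and $C_p$ is invertible almost surely. Make the linear change of variables
\[
u'=u-\gamma C_pHb,\qquad w'=w-\gamma Fa .
\]
Its determinant is $\det(I-\gamma^2C_pHY^TFX^T)=\det(I-J_v)$. Completing the square in the Gaussian density yields
\begin{equation}\label{eq:lr}
\ell_v\ge\frac{1}{|\det(I-J_v)|}\,\EE_{u',w'}\exp\bigg(\frac{\gamma^2}2\Big[a^T\Big(F^TF-\frac{|w|^2}{d}I\Big)a+b^T\Big(H^TC_pH-\frac{|u|^2}{d}I\Big)b\Big]\bigg),
\end{equation}
where now $u'\sim\mathcal N(0,C_p)$ and $w'\sim\mathcal N(0,I)$. In the new variables,
\[
a=(I-J_v)^{-1}\big(X^Tu'+\gamma T_pY^Tw'\big),\qquad b=Y^Tw'+\gamma Y^TFa .
\]
With probability $1-o(1)$ we have $|X^Tu'|,|Y^Tw'|\le d^{0.01}$, together with $|w'|^2=d+O(d^{0.55})$ and $|u'|^2=\Tr\,C_p+O(d^{0.55})$. Then $|a|$, $|b|$, $|u-u'|$ and $|w-w'|$ are all $O(d^{0.02})$. Consequently
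\[
|w|^2/d=1+O(d^{-0.45}),\qquad|u|^2/d=\tau_p+O(d^{-0.45}).
\]
By Lemma~\ref{lem:innov}(a), the exponent in~\eqref{eq:lr} is $O(d^{-0.4})$ on this event. The integrand is nonnegative elsewhere, so $\ell_v\ge1-o(1)$.
\end{proof}

\subsection{From the tree to covariance matrices}

It remains to build a linear pencil in which each direction inspects one leaf.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $\kappa=1/(k\cdot45^L)$ and $R^2=2/(\kappa c_0)$. Choose $\gamma$ by Lemma~\ref{lem:model}, and then $\Lambda$ by Theorem~\ref{thm:hidden}. Let $\Delta=1/(2N)$, so that $\delta\sqrt\Lambda\le\Delta$.

\emph{A quadratic pencil.}
Let $z=(z_v)$ consist of one complex vector at each node, and write $x=z_\varnothing$. Let $\theta\in\RR^L$. For a node $v$ at level $l\ge1$, with parent $p$ and last letter $j$, define
\[
e_v=\big(\Delta+\ii(\theta_l-j\Delta)\big)z_v-\Delta K_vz_p,\qquad g_v=\frac{\Delta}{\Delta+\ii(\theta_l-j\Delta)} .
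\]
Then $z_v=g_v(K_vz_p+e_v/\Delta)$. We have $|g_v|\le1$, and the sum of $|g_v|^2$ over the children of any node is at most $2\sum_{m\ge0}(1+m^2)^{-1}\le5$. Consider the Hermitian form
\[
Q_\theta(z)=x^*Wx+\sum_{v\ne\varnothing}|e_v|^2-\kappa\delta^2\sum_{v\text{ leaf}}|z_v|^2 .
\]

Under $\PP_0$, express the leaf vectors through $x$ and the $e_v$. By~\eqref{eq:null}, a product of consecutive matrices $K_v$ that does not involve level $1$ has norm at most $3^L\sqrt\Lambda$. Together with~\eqref{eq:dom}, this gives
\[
\delta\Big(\sum_{v\text{ leaf}}|z_v|^2\Big)^{1/2}\le45^{L/2}\bigg((x^*Wx)^{1/2}+\sum_{l=1}^L\Big(\sum_{v\text{ at level }l}|e_v|^2\Big)^{1/2}\bigg).
\]
By the Cauchy--Schwarz inequality, $Q_\theta\ge0$ for every $\theta$.

Under $\PP_v$ with $v=(j_1,\dots,j_L)$, take $\theta_l=j_l\Delta\in[0,1/2]$, take $x$ from~\eqref{eq:spike}, and define $z$ by making all the $e$'s vanish. On the path to $v$ all the $g$'s equal $1$, so $|z_v|=|\Phi_vx|\ge R$. By~\eqref{eq:dom}, the other nodes contribute at most $1/(\kappa c_0)\le|z_v|^2/2$ to $|z|^2$. Hence
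\begin{equation}\label{eq:neg}
Q_\theta(z)\le\delta^2\big(1/c_0-\kappa|z_v|^2\big)\le-\tfrac13\kappa\delta^2|z|^2 .
\end{equation}

\emph{A linear pencil.}
The part of $Q_\theta$ that is quadratic in $\theta$ is $\sum_l\theta_l^2|\Pi_lz|^2$, where $\Pi_l$ projects onto level $l$. We complete it to a multiple of the identity. Introduce copies $z^{(\alpha)}$ of $z$ for $\alpha\in\{0,\dots,N\}^L$, with $z^{(\alpha)}=0$ for all other $\alpha$. Let $1_l$ be the $l$-th unit index, and put
\[
\widetilde Q_\theta=Q_\theta(z^{(0)})+\sum_{l=1}^L\Big(\big|(I-\Pi_l)(\theta_lz^{(0)}-z^{(1_l)})\big|^2+\sum_{\alpha\in\{0,\dots,N\}^L\setminus\{0\}}\big|\theta_lz^{(\alpha)}-z^{(\alpha+1_l)}\big|^2\Big).
\]
The matrix of this form is $|\theta|^2I-S(\theta)$, where $S(\theta)=S_0+\sum_l\theta_lS_l$ is a linear pencil. The added terms are nonnegative. For the vector $z$ in~\eqref{eq:neg}, take $z^{(\alpha)}=\theta_1^{\alpha_1}\cdots\theta_L^{\alpha_L}z$. Then the added terms are $O(4^{-N})|z|^2$, and the total squared norm is at most $(4/3)^L|z|^2$. So there is a constant $c_2>0$ such that w.h.p.
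\begin{equation}\label{eq:gap}
\begin{aligned}
\lambda_1(S(\theta))&\le|\theta|^2&&\text{for all }\theta,&&\text{under }\PP_0,\\
\lambda_1(S(\theta))&\ge|\theta|^2+c_2N^{-2}&&\text{for some }\theta\in[0,1/2]^L,&&\text{under }\PP_v.
\end{aligned}
\end{equation}
In both cases $\norm{\Delta K^p}=O(1)$, so all $\norm{S_l}$ are at most a constant $c_3$. The random matrices enter only through $Q_\theta(z^{(0)})$. A product with $S_l$ therefore needs $O(1)$ products with $W$ and with each $K^p$ and $(K^p)^T$, that is, $O(1)$ rounds.

\emph{The reduction.}
Replace each $S_l$ by its real symmetric representation of twice the size. This size is $d$ times a number $N^{O(1)}$. Given $\eps$ and $n$, take $N=\lfloor c\,\eps^{-1/2}\rfloor$ for a small constant $c$, and take the largest $d$ for which the size is at most $n-r+1$. Since $n\ge\eps^{-\xi}$, we have $d\ge N^{\xi_1}$ and $d\ge\sqrt n$ for large $\xi$. Pad the $S_l$ with zeros to size $n-r+1$, which preserves~\eqref{eq:gap}, and set
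\[
\Sigma_{l+1}=I_{r-1}\oplus\Big(\frac12I+\frac{S_l}{4c_3}\Big),\qquad l=0,\dots,L .
\]
These are valid inputs w.h.p. For $t=(1,\theta)/(1+\sum_l\theta_l)$,
\[
f(t)=r-\frac12+\frac{\lambda_1(S(\theta))}{4c_3(1+\sum_l\theta_l)} .
\]
Suppose that $m$ queries suffice to compute $\widehat\phi$. By Lemma~\ref{lem:krylov}, a further $O(\eps^{-1/2}\log n)$ queries give the $s_i$, and hence $f$, within $2\eps$. By~\eqref{eq:gap}, this decides between $\PP_0$ and the mixture with probability $2/3-o(1)$. Theorem~\ref{thm:hidden} implies that
\[
m+O(\eps^{-1/2}\log n)=\Omega(N^k\log d)=\Omega(\eps^{-k/2}\log n).
\]
Since $k\ge2$ and $\eps$ is small, the claim follows.
\end{proof}

\subsection{The numerical range and the numerical radius}

The numerical range of a square matrix $Z$ is $\{z^*Zz:z\in\CC^n,\ |z|=1\}$. Its numerical radius $\nu(Z)$ is the largest modulus in this set. Although the radius is a single number, it costs as much as the whole range.

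\begin{theorem}\label{thm:radius}
Let $\norm Z\le1$, and let a query return $Zx$ and $Z^*x$. For small $\eps$ and large $n$, computing $\nu(Z)$ within $\eps$ takes $\Theta(\eps^{-1}\log n)$ queries. The same holds for computing the numerical range within Hausdorff distance $\eps$. The lower bounds hold even for real $Z$.
\end{theorem}
\begin{proof}
For the upper bounds, write $Z=Z_1+\ii Z_2$ with $Z_1,Z_2$ Hermitian. Apply Algorithm~\ref{alg:sandwich} below to the real representations of the four pairs $((I\pm Z_1)/2,(I\pm Z_2)/2)$. This gives the support function of the numerical range, which is convex, within $O(\eps)$.

For the lower bounds, use the model with $k=2$, whose leaves are $j=1,\dots,N$. Put $M=I-W/81$, $\beta=\delta^2/90$, $\rho=1-\delta^2$, $\theta_j=j/N$, and
\[
Z=\begin{bmatrix}0&2M&0\\0&0&0\\2\beta K^\varnothing&0&\rho D\end{bmatrix},\qquad D=\bigoplus_{j=1}^Ne^{\ii\theta_j}I_d .
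\]
Then $\norm Z\le3$ w.h.p., and a query costs $O(1)$ rounds.

Fix an angle $\theta$ and let $a_j=1-\rho\cos(\theta-\theta_j)$. If $\omega_j$ is the circular distance from $\theta$ to $\theta_j$, then $a_j\ge\delta^2+\omega_j^2/7$. The $\theta_j$ are $\delta$-separated, so
\[
\sum_j\frac1{a_j}\le\frac2{\delta^2}\sum_{m\ge0}\frac1{1+m^2/7}\le\frac{11}{\delta^2}.
\]
For $z=(x,x',y)$, the bounds $0\preceq M\preceq I$ give $2|x^*Mx'|\le|x|^2+|x'|^2-x^*Wx/81$. Under $\PP_0$, completing squares and using~\eqref{eq:dom}, we get
\begin{align*}
|z|^2-{\rm Re}(e^{-\ii\theta}z^*Zz)
&\ge\frac{x^*Wx}{81}+\sum_j\big(a_j|y_j|^2-2\beta|y_j||K_jx|\big)\\
&\ge x^*Wx\Big(\frac1{81}-\frac{99\beta^2}{\delta^4}\Big)\ge0 .
\end{align*}
Thus $\nu(Z)\le1$. Under $\PP_j$, take $x$ from~\eqref{eq:spike} and $z=(x,\,e^{\ii\theta_j}x,\,e^{-\ii\theta_j}K_jx/|K_jx|)$. Then $|z|^2=3$ and
\[
|z^*Zz|=2x^TMx+2\beta|K_jx|+\rho\ge3+\delta^2\Big(\frac R{45}-\frac2{81c_0}-1\Big).
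\]
For a large constant $R$, this gives $\nu(Z)\ge1+\delta^2$.

The real representation of $Z$ is unitarily similar to $Z\oplus\overline Z$ and has the same numerical radius. Divide it by $3$, pad it with zeros, and choose $N$ and $d$ as in the preceding proof. Theorem~\ref{thm:hidden} gives the bound $\Omega(N^2\log d)=\Omega(\eps^{-1}\log n)$. An estimate of the range gives an estimate of the radius, so the bound holds for both.
\end{proof}

\section{Algorithms}\label{sec:alg}

Both algorithms below call Lemma~\ref{lem:krylov} only $\eps^{-O(1)}$ times. Since $n$ is large, we may assume that all the calls succeed.

\subsection{The whole trade-off}\label{sec:sandwich}

Algorithm~\ref{alg:sandwich} is a sandwich method of the kind studied by \citet{Rote:1992} and \citet{Kamenev:1992}. The number of directions it uses is of the classical order for approximating convex bodies \citep{Dudley:1974}. We check that this order survives inexact eigenvalue computations.

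\begin{algorithm}[H]
\caption{Generating the trade-off function}\label{alg:sandwich}
\begin{algorithmic}[1]
\REQUIRE query access to $\Sigma_1,\dots,\Sigma_k$; tolerance $\eps$.
\ENSURE a function $f^-$ with $f-\eps\le f^-\le f$, and $\widehat\phi$.
\STATE Set $\eta=\eps/16$ and start with an empty list of pairs $(t^i,y^i)$.
\STATE\label{step:loop} Let $f^-(t)=\max\{0,\max_it\cdot y^i\}$ and $f^+(t)=\max\{t\cdot z: z\in[0,r]^k,\ t^i\cdot z\le t^i\cdot y^i+\eta\ \text{for all }i\}$.
\STATE Let $t$ maximize $f^+-f^-$. If the maximum exceeds $\eps$, apply Lemma~\ref{lem:krylov} at $(t,\eta)$, append $(t,y(U))$ to the list, and return to step~\ref{step:loop}.
\STATE Return $\widehat\phi(t)=\sum_it_if^-(e_i)-f^-(t)$, where the $e_i$ are the coordinate vectors.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
At all times $f^-\le f\le f^+$, so the output is correct. Let $g_j$ be the maximal gap at the $j$-th pass. It is nonincreasing in $j$. Let $z^j$ attain $f^+(t^j)$ at that pass. Fix $g\ge\eps$ and consider the passes with $g<g_j\le2g$. Call a pass \emph{inner} if $f(t^j)-f^-(t^j)\ge g_j/4$, and \emph{outer} otherwise.

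If $i<j$ are both inner, then $t^j\cdot(y^j-y^i)\ge g/4-\eta$ and $t^i\cdot(y^i-y^j)\ge-\eta$. If both are outer, then
\[
t^i\cdot(z^i-z^j)\ge3g_i/4-\eta,\qquad t^j\cdot(z^j-z^i)\ge3g_j/4-g_i,
\]
where the second inequality uses $t^j\cdot z^i\le f(t^j)+g_i$. Write $\zeta=y$ in the first case and $\zeta=z$ in the second. In either case, $(t^i-t^j)\cdot(\zeta^i-\zeta^j)\ge g/8$.

Let $\pi$ be the orthogonal projection onto the vectors with sum zero. Since $|a+b|^2\ge4a\cdot b$, the points $t^j+\pi\zeta^j$ of one type are $\sqrt{g/2}$-separated. They lie in a bounded part of a $(k-1)$-dimensional affine space, so there are $O(g^{-(k-1)/2})$ of them. Summing over $g=\eps,2\eps,4\eps,\dots$ gives $O(\eps^{-(k-1)/2})$ passes. Each costs $O(\eps^{-1/2}\log n)$ queries.
\end{proof}

\subsection{One fair solution}

For two groups, the concavity of $\phi$ allows almost all evaluations to be coarse. We use the three-point search with increasing accuracy of \citet{Agarwal:2013}, and show that only a bounded number of its stages end at each accuracy.

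\begin{theorem}\label{thm:fpca}
Let $k=2$, and let $\eps$ be small and $n$ large. With $O(\eps^{-1/2}\log n)$ queries one can find $U\in\OO^{n\times r}$ such that
\[
\max_i\loss_i(U)\le\min_V\max_i\loss_i(V)+6\eps,\qquad|\loss_1(U)-\loss_2(U)|\le\eps .
\]
This order is optimal.
\end{theorem}
\begin{proof}
For $\Sigma_1=\Sigma_2$ the task is the standard PCA, so the lower bound is that of \citet{Simchowitz:2018}. They show that $\Omega(r\,\eps^{-1/2}\log n)$ queries are needed to capture the sum of the top $r$ eigenvalues to relative error of order $\eps$, once $n$ exceeds a polynomial in $r/\eps$.

For the upper bound, identify $t\in[0,1]$ with $(t,1-t)$. First compute $\widehat s_i\in[s_i-\eps,s_i]$ by Lemma~\ref{lem:krylov}, and put $\psi(t)=t\cdot\widehat s-f(t)\le\phi(t)$. The function $\psi$ is concave. A call at $(t,\eta)$ gives the value $t\cdot\widehat s-t\cdot y(U)\in[\psi(t),\psi(t)+\eta]$.

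\emph{The search.}
Keep an interval, initially $[0,1]$, with quartile points $p_1<p_2<p_3$. In one stage, run through $\eta=1,\frac12,\frac14,\dots$, and compute values $v_1,v_2,v_3$ at these points, with maximum $\bar v$. If $\min(v_1,v_3)<\bar v-2\eta$, cut off the outer quarter on the side of the smaller value and begin a new stage. If there is no cut and $\eta\le\eps$, stop.

Let $D=\max\psi-\psi$. A cut at a point $p$ preserves all maximizers and implies $D(p)>\eta$. If there is no cut at accuracy $\eta$, then by concavity all three $\psi(p_i)$ lie in $[\bar v-3\eta,\bar v]$. Extrapolation from adjacent quartile points then gives
\begin{equation}\label{eq:stop}
\max\psi\le\bar v+3\eta ,
\end{equation}
and hence $D(p_i)\le6\eta$. A cut at accuracy $\eta<1$ follows a failure to cut at $2\eta$, so it satisfies $\eta<D(p)\le12\eta$. For $\eta=1$, we use instead that $D$ is bounded.

Each cut reduces the distance from the moved endpoint to a fixed maximizer by a factor $3/4$ or better. Since $D$ is convex, its value at that endpoint shrinks by at least the same factor. So only $O(1)$ stages end at each accuracy $\eta$. Such a stage costs $O(\eta^{-1/2}\log n)$ queries, and the total is $O(\eps^{-1/2}\log n)$.

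\emph{The solution.}
Compress $\Sigma_1$ and $\Sigma_2$ to the span of all the bases computed so far. The compressions are known without further queries. Let $\widetilde f$ and $\widetilde s$ be the corresponding quantities in~\eqref{eq:phi}, and let $\widetilde\psi=t\cdot\widehat s-\widetilde f$. Then $\widehat s_i\le\widetilde s_i\le s_i$ and $\psi\le\widetilde\psi$. Every value computed at $(t,\eta)$ also lies in $[\widetilde\psi(t),\widetilde\psi(t)+\eta]$. The search is therefore a valid run for the concave function $\widetilde\psi$ as well, and~\eqref{eq:stop} gives
\[
\max\widetilde\psi\le\bar v+3\eps\le\max\phi+4\eps .
\]
Solve the compressed FPCA problem exactly. By the theorems of \citet{Shen:2025} quoted in Section~\ref{sec:model}, its two losses are equal and at most $\max\widetilde\psi+\eps$. The true losses exceed the compressed ones by $s_i-\widetilde s_i\in[0,\eps]$, which proves both claims.
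\end{proof}

\section{Concluding remarks}\label{sec:end}

The hidden convexity of two-group FPCA makes one fair projection as cheap as PCA, up to a constant factor in the number of products. This saving does not extend to the whole trade-off, where each additional group costs a factor $\eps^{-1/2}$, or to the numerical radius. Subspace methods can improve on these orders only under further assumptions on the matrices.

Our bounds count products with the covariance matrices in exact arithmetic. If an algorithm may instead multiply by the data matrices and their transposes, the lower bound in Theorem~\ref{thm:main} loses at most a factor $O(\log(1/\eps))$. The reason is that the hard covariance matrices have spectrum in $[1/4,1]$, so polynomials of that degree give sufficiently accurate square roots. We have not optimized the exponent in the assumption $n\ge\eps^{-\xi}$. The complexity in smaller dimensions remains open, as does the dependence on $k$ and $r$ when these grow.

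\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}
\bibitem[Agarwal et al.(2013)]{Agarwal:2013} A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. \emph{SIAM J. Optim.}, 23.
\bibitem[Bakshi and Narayanan(2023)]{Bakshi:2023} A. Bakshi and S. Narayanan (2023). Krylov methods are (nearly) optimal for low-rank approximation. \emph{FOCS}.
\bibitem[Bolthausen(2014)]{Bolthausen:2014} E. Bolthausen (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325.
\bibitem[Braverman et al.(2020)]{Braverman:2020} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth (2020). The gradient complexity of linear regression. \emph{COLT}.
\bibitem[Chen and Urschel(2024)]{Chen:2024} C. Chen and J. Urschel (2024). Estimating the numerical range with a Krylov subspace. arXiv preprint.
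\bibitem[Davidson and Szarek(2001)]{Davidson:2001} K. Davidson and S. Szarek (2001). Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1.
\bibitem[Derezi\'nski et al.(2026)]{Derezinski:2026} M. Derezi\'nski, E. Epperly, and R. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem[Dudley(1974)]{Dudley:1974} R. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10.
\bibitem[Johnson(1978)]{Johnson:1978} C. Johnson (1978). Numerical determination of the field of values of a general complex matrix. \emph{SIAM J. Numer. Anal.}, 15.
\bibitem[Kamani et al.(2022)]{Kamani:2022} M. Kamani, F. Haddadpour, R. Forsati, and M. Mahdavi (2022). Efficient fair principal component analysis. \emph{Machine Learning}, 111.
\bibitem[Kamenev(1992)]{Kamenev:1992} G. Kamenev (1992). A class of adaptive algorithms for approximating convex bodies by polyhedra. \emph{Comput. Math. Math. Phys.}, 32.
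\bibitem[Kangal et al.(2018)]{Kangal:2018} F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels (2018). A subspace method for large-scale eigenvalue optimization. \emph{SIAM J. Matrix Anal. Appl.}, 39.
\bibitem[Kressner et al.(2018)]{Kressner:2018} D. Kressner, D. Lu, and B. Vandereycken (2018). Subspace acceleration for the Crawford number and related eigenvalue optimization problems. \emph{SIAM J. Matrix Anal. Appl.}, 39.
\bibitem[Kuczy\'nski and Wo\'zniakowski(1992)]{Kuczynski:1992} J. Kuczy\'nski and H. Wo\'zniakowski (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13.
\bibitem[Mengi and Overton(2005)]{Mengi:2005} E. Mengi and M. Overton (2005). Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. \emph{IMA J. Numer. Anal.}, 25.
\bibitem[Mitchell(2023)]{Mitchell:2023} T. Mitchell (2023). Convergence rate analysis and improved iterations for numerical radius computation. \emph{SIAM J. Sci. Comput.}, 45.
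\bibitem[Muirhead(1982)]{Muirhead:1982} R. Muirhead (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\bibitem[Musco and Musco(2015)]{Musco:2015} C. Musco and C. Musco (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}.
\bibitem[Musco et al.(2026)]{Musco:2026} C. Musco, C. Musco, R. Shah, J. Urschel, and N. West (2026). Spectral density estimation for normal matrices. arXiv:2605.31430.
\bibitem[Rote(1992)]{Rote:1992} G. Rote (1992). The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48.
\bibitem[Samadi et al.(2018)]{Samadi:2018} S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala (2018). The price of fair PCA: One extra dimension. \emph{NeurIPS}.
\bibitem[Shen et al.(2025)]{Shen:2025} J. Shen, A. Davis, D. Lu, and Z. Bai (2025). Hidden convexity of fair PCA and fast solver via eigenvalue optimization. arXiv:2503.00299.
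\bibitem[Simchowitz et al.(2018)]{Simchowitz:2018} M. Simchowitz, A. El Alaoui, and B. Recht (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}.
\bibitem[Sirkovi\'c and Kressner(2016)]{Sirkovic:2016} P. Sirkovi\'c and D. Kressner (2016). Subspace acceleration for large-scale parameter-dependent Hermitian eigenproblems. \emph{SIAM J. Matrix Anal. Appl.}, 37.
\bibitem[Szarek(1991)]{Szarek:1991} S. Szarek (1991). Condition numbers of random matrices. \emph{J. Complexity}, 7.
\bibitem[Tantipongpipat et al.(2019)]{Tantipongpipat:2019} U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala (2019). Multi-criteria dimensionality reduction with applications to fairness. \emph{NeurIPS}.
\end{thebibliography}

\end{document}
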